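# Deriving Neural Scaling Laws in Two-Layer Networks by Counting Learned Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Worschech and Rosenow studied soft committee machines trained on Gaussian data with covariance eigenvalues proportional to $k^{-1-\beta}$. They found that the generalization error falls as $\alpha^{-\beta/(1+\beta)}$ over a long range of training times $\alpha$. We give a short proof of this law. The error is proportional to the rate at which the squared student-teacher distance shrinks, and the total shrinkage counts the directions that have had time to relax. For linear activations, this gives the full time window and the asymptotic prefactor at every stable learning rate. For the error function, it proves the power law in the specialized phase, which they had supported by linearization and simulation. We also give direct proofs of their feature scaling law, plateau height and escape time.

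## 1 Introduction

The test error of large networks often decreases as a power of the training time (Kaplan et al., 2020). Worschech & Rosenow (2024), abbreviated WR, traced this behavior to the input spectrum in a two-layer student-teacher model. They close a hierarchy of order parameters with the Cayley–Hamilton theorem. They then analyze it through companion matrices, Vandermonde inverses and Kronecker products.

**Scope of Study.** WR state their results as formulas, which we cite by number. We take their main theorem to be the learning curve and its time scaling: (WR 6–9) for linear activations, and (WR 17) with the associated power law for the error function. Theorems 1, 2 and 5 prove these. Theorems 3 and 4 cover their other two contributions. Like WR, we treat feature scaling and non-linear activations to first order in the learning rate, and we study the specialized phase on the assumption that it is reached. Corrections to their formulas are noted where they arise.

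**Solving vs. Counting.** The coupled dynamics need not be solved to find the scaling. In suitable time units $t$, direction $k$ moves at a rate of order $k^{-1-\beta}$ at most. Only about $t^{1/(1+\beta)}$ directions can therefore have moved by time $t$. This limits the decrease of the squared distance to the teacher, which is proportional to the time integral of the error. Since the error is monotone, it is at most of order $t^{1/(1+\beta)}/t$.

Our **contributions** are:

- We prove the linear scaling law in this way, with two-sided bounds on the whole window and the exact prefactor in its interior.
- We apply the same argument to the non-linear flow, for any number of hidden units and for non-orthogonal teachers.
- We obtain the plateau height and all escape rates from one Taylor expansion.
- We prove feature scaling for a random eigenbasis, where WR found the exponent numerically.

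## 2 Related work

**Scaling Laws for Linear Models.** The diagonal-plus-rank-one recursion for mean squared weight errors is classical (Feuer & Weinstein, 1985). Bordelon & Pehlevan (2022) applied it to power-law features, and Valeyre (2026) explains its advantage over a moment hierarchy. Theorem 1 is its continuous-time form, and we claim no novelty for it.

Power laws in the presence of gradient noise are also known. Berthier et al. (2020) obtain exponents from weighted parameter distances. Precise asymptotics have been derived with generating functions (Velikanov et al., 2022; De Sa et al., 2026) and Volterra equations (Paquette et al., 2024), and for single runs (Wen et al., 2026). Closest to our argument are De Sa et al., who use the distance decrement identity to convert distance asymptotics into loss asymptotics. We use that identity too. Our simplification is to find the distance by a termwise comparison, with no transform or convolution equation to analyze. This comparison also works for non-linear networks.

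**Two-Layer Networks.** The order-parameter equations come from Saad & Solla (1995) and Yoshida & Okada (2019). Spectrally resolved versions appear in Goldt et al. (2020) and Collins-Woodfin et al. (2023), and the latter also track the distance to the optimum. Braun et al. (2025) prove scaling laws for one quadratic neuron through a Volterra reduction. Like them, we compare coordinates with exponential relaxation using Grönwall's inequality.

Our plateau calculation combines neuron splitting (Fukumizu & Amari, 2000) with teacher averaging (Şimşek et al., 2023). The random-subspace estimate in Theorem 3 is the argument of Halko et al. (2011).

## 3 Setup

**Dataset.** Inputs are $\xi\sim\mathcal N(0,\Sigma)$ in $\mathbb R^N$, with $\operatorname{Tr}\Sigma=N$. The eigenvalues of $\Sigma$ are $\lambda_k=\lambda_+\mu_k$, where $\mu_k=k^{-1-\beta}$, $\beta>0$ and $1\le k\le L$. Each has multiplicity $N/L$. Put
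$$s=\frac{\beta}{1+\beta},\qquad \theta=\frac{\lambda_+}{L}=\Big(\sum_k\mu_k\Big)^{-1}\in[s,1].$$
We work in an eigenbasis ordered by decreasing variance. The index $k$ labels eigenspaces and $a$ labels coordinates, so $\lambda_a,\mu_a$ are the values belonging to coordinate $a$.

**Student and Teacher.** Both networks have $M$ hidden units, with weights $J_i,B_i\in\mathbb R^N$ and pre-activations $x_i=\xi\cdot J_i/\sqrt N$, $y_i=\xi\cdot B_i/\sqrt N$. In the normalization of WR's appendices,
$$r=\frac1{\sqrt M}\sum_i\big(g(x_i)-g(y_i)\big),\qquad \epsilon_g=\tfrac12\langle r^2\rangle ,$$
where brackets average over $\xi$. Initially all entries are independent centered Gaussians, of variance $\sigma_J^2$ for the student and $1$ for the teacher.

The order parameters are $Q^{(l)}_{ij}=J_i^\top\Sigma^lJ_j/N$, $R^{(l)}_{in}=J_i^\top\Sigma^lB_n/N$ and $T^{(l)}_{nm}=B_n^\top\Sigma^lB_m/N$. For each coordinate we write $u_a=(J_{ia}-B_{ia})_i$ and $b_a=(B_{ia})_i$, both in $\mathbb R^M$.

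**Dynamics.** Each step applies $J\mapsto J-\eta\nabla_J(r^2/2)$ to a fresh input, and $\alpha$ is the number of steps divided by $N$. Sections 4.1 and 4.2 concern the limit $N\to\infty$ at fixed $L$, with all orders in $\eta$ retained. Elsewhere we use WR's first-order equations, which are those obeyed by the order parameters under
$$\frac{dJ}{d\alpha}=-\eta N\nabla_J\epsilon_g. \tag{1}$$

**Counting Learned Directions.** Let $t=2\eta\lambda_+\alpha$, and let a dot denote $d/dt$. Define the student's *progress* $V$ and the reference power law $P$ by
$$V(t)=\frac{\lambda_+}{2N}\sum_a\big(|u_a(0)|^2-|u_a(t)|^2\big),\qquad P(t)=c_0\frac{\Gamma(s)}{1+\beta}\,t^{-s},\qquad c_0=\frac{(1+\sigma_J^2)\theta}{2}.$$
The function $F(t)=\sum_k(1-e^{-\mu_kt})$ counts the relaxed eigenspaces. A *scaling limit* is any sequence with $t\to\infty$ and $t/L^{1+\beta}\to0$, at fixed $M,\beta,\sigma_J$. The symbol $\sim$ means that the ratio tends to one.

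**Lemma 1.**

(a) *We have $c_0F(t)\le\int_0^tP=(1+\beta)\,tP(t)$, with asymptotic equality in every scaling limit.*

(b) *Along a scaling limit, let $\epsilon\ge0$ be nonincreasing, and let $\dot W=(1+o(1))\epsilon$ uniformly on $[t/2,2t]$. Suppose that $W(qt)\sim c\int_0^{qt}P$ for each fixed $q\in[1/2,2]$, where $c>0$ does not depend on $q$. Then $\epsilon(t)\sim cP(t)$.*

Appendix A proves the lemma and derives the equations of motion.

## 4 Linear activation function

### 4.1 Solution of the dynamics

For $g(x)=x$, replacing each family of weight vectors by its sum divided by $\sqrt M$ reduces the model to $M=1$. A different student width would only rescale $\eta$ and $\sigma_J^2$. Let $\mathbb E$ average over initialization and training. Put $\epsilon=\mathbb E\epsilon_g$ and $\rho=\eta/2$. If $\mathbb Eu_a^2=(1+\sigma_J^2)m_k$ for $a$ in eigenspace $k$, then
$$\dot m_k=\mu_k(\rho\bar m-m_k),\qquad m_k(0)=1,\qquad \bar m=\theta\sum_k\mu_km_k,\qquad \epsilon=c_0\sum_k\mu_km_k. \tag{2}$$

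**Theorem 1** (WR 6–8). *Let $\lambda=(\lambda_1,\dots,\lambda_L)^\top$, and let $(\tilde\lambda_k,v_k)$ be orthonormal eigenpairs of $H=\operatorname{diag}(\lambda)-\rho\lambda\lambda^\top/L$. For $\eta\ne2$,*
$$\epsilon=\frac{1+\sigma_J^2}{2L}\sum_kw_k\tilde\lambda_ke^{-2\eta\tilde\lambda_k\alpha},\qquad w_k=\frac{(v_k\cdot\mathbf 1)^2}{1-\rho}. \tag{3}$$
*For $\eta=2$ the error is constant. In either case,*
$$\mathbb ER^{(1)}=1-\frac1L\sum_k\lambda_ke^{-\eta\lambda_k\alpha},\qquad \mathbb EQ^{(1)}=2\epsilon+2\,\mathbb ER^{(1)}-1.$$
*As $\eta\to0$ at fixed $t$, the error tends to $\epsilon_0=c_0\sum_k\mu_ke^{-\mu_kt}$.*

### 4.2 Scaling with time

**Theorem 2** (WR 9 and its time window). *Fix $0<\eta<2$.*

(a) *For all $t>0$,*
$$\Big|\epsilon_0-\frac{c_0t^{-s}}{1+\beta}\Big[\Gamma\Big(s,\frac t{L^{1+\beta}}\Big)-\Gamma(s,t)\Big]\Big|\le c_0\min\Big(1,\frac1{et}\Big).$$

(b) *There is $c_\beta>0$, depending only on $\beta$, such that*
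$$c_\beta P\le\epsilon_0\le\epsilon\le\frac{1+\beta}{1-\eta/2}\,P\qquad\text{for }1\le t\le L^{1+\beta}.$$
*Later decay is exponential: $\epsilon(t)\exp\big((1-\eta/2)t/L^{1+\beta}\big)$ is nonincreasing.*

(c) *In every scaling limit, $\epsilon_0\sim P$ and $\epsilon\sim P/(1-\eta/2)$.*

WR's window is $1<t<\Gamma(1+s)^{1/s}L^{1+\beta}$. It lies within ours because $\Gamma(1+s)\le1$. They derive the power law for $\eta\to0$, whereas (b) and (c) include gradient noise.

### 4.3 Feature scaling

Let $L=N$, and let only the first $n$ weights follow Eq. (1), with the others frozen. Here the trainable coordinates need not be eigendirections. Put $S_n=\sum_{n<k\le L}\mu_k$. Comparison with an integral gives
$$0\le\beta^{-1}(n^{-\beta}-L^{-\beta})-S_n\le n^{-1-\beta}.$$

**Theorem 3** (WR 10–11 and the non-diagonal case). *For diagonal $\Sigma$ in decreasing order,*
$$\epsilon=c_0\Big[\sum_{k\le n}\mu_ke^{-\mu_kt}+S_n\Big].$$
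*For general $\Sigma$, split into trainable and frozen blocks,*
$$\epsilon(\infty)=\frac{1+\sigma_J^2}{2N}\operatorname{Tr}\big(\Sigma_{22}-\Sigma_{21}\Sigma_{11}^{-1}\Sigma_{12}\big)\ge c_0S_n .$$
*For $n\ge3$, its average over a uniformly random eigenbasis is at most $2c_0S_{\lfloor(n-1)/2\rfloor}$.*

The limiting error is thus of order $n^{-\beta}$ for $3\le n\le N/2$, in both the diagonal and the random case. The time-dependent sum obeys Theorem 2(a) with $n$ in place of $L$ inside the gamma function. This replacement is also needed in (WR 11).

Appendix B proves Theorems 1–3.

## 5 Non-linear activation function

From now on $g(x)=\operatorname{erf}(x/\sqrt2)$. The proofs are in Appendix C.

### 5.1 Plateau

Let $M\ge2$, and let the teacher vectors be linearly independent. As in WR, suppose that $T^{(1)}$ has diagonal entries $T$ and off-diagonal entries $D/(M-1)$. Suppose the same of $T^{(2)}$, with values $T_2$ and $D_2/(M-1)$. Put $p=(T+D)/(M(1+T))$.

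**Theorem 4** (WR 13 and 15). *The configuration in which every student vector equals*
$$J^*=\frac{\sum_nB_n}{M\sqrt{(1+T)(1-p)}}$$
*is stationary. There $Q^{(1)}_{ij}=p/(1-p)$, $R^{(1)}_{in}=p\sqrt{(1+T)/(1-p)}$, and*
$$\pi\epsilon_g^*=\arcsin\frac T{1+T}+(M-1)\arcsin\frac D{(M-1)(1+T)}-M\arcsin p .$$
*The linearization of Eq. (1) has exactly one distinct positive eigenvalue, $1/\tau_{\rm esc}$, where*
$$\tau_{\rm esc}=\frac\pi{2\eta}\,\frac{\sqrt{(M-1)T-D+M}\,\big(D+(M+1)T+M\big)^{3/2}}{\big(T_2-\frac{D_2}{M-1}\big)(T+D)}. \tag{4}$$

The mean teacher overlaps are $T=1$, $D=D_2=0$ and $T_2=L\theta^2\sum_k\mu_k^2$. They give $\tau_{\rm esc}\asymp M^2/(\eta L)$.

The perturbation grows as $e^{\alpha/\tau_{\rm esc}}$. The change in error is quadratic in it, so its exponent is twice the one printed in WR. We do not prove (WR 12), which converts $\tau_{\rm esc}$ into a plateau length. WR adopt that formula as a heuristic from Biehl et al. (1996).

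### 5.2 Asymptotic solution

Define
$$G_{ij}=\frac1M\langle g'(y_i)g'(y_j)\rangle,\qquad X_k=\frac1N\sum_{a\in k}u_au_a^\top,\qquad \Delta^2=\sum_i\langle(x_i-y_i)^2\rangle=\frac1N\sum_a\lambda_a|u_a|^2 ,$$
where $a\in k$ ranges over eigenspace $k$. Hidden units are labeled so that student $i$ specializes to teacher $i$. To compare different sizes, we initialize the network of size $N$ with the first $N$ terms of one i.i.d. sequence $(u_a(0),b_a)$.

**Theorem 5** (WR 17 and the transition to a power law).

(a) *To first order in the deviations of the order parameters from their teacher values,*
$$\epsilon_g(\alpha_0+\alpha)=\frac12\sum_k\lambda_k\operatorname{Tr}\big[G\,e^{-2\eta\lambda_k\alpha G}X_k(\alpha_0)\big]. \tag{5}$$

(b) *Fix $\kappa\ge1$. There are $\delta,c_1>0$, depending only on $M$ and $\kappa$, with the following property. If $T^{(1)}$ has spectrum in $[1/\kappa,\kappa]$ and $\Delta(t_0)\le\delta$, then the full flow (1) satisfies*
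$$\epsilon_g(t)\le\epsilon_g(t_0)\exp\big(-c_1(t-t_0)/L^{1+\beta}\big)\qquad(t\ge t_0).$$

(c) *Almost surely, along every scaling limit in which the hypotheses of (b) hold with $t_0=O(t^{1/(1+\beta)})$, the full flow satisfies*
$$\epsilon_g\sim\operatorname{Tr}\big(G^{1/(1+\beta)}\big)\,P(t)\ \propto\ \alpha^{-\beta/(1+\beta)}.$$

WR take $T^{(1)}=I$. Then $\langle g'(y_i)^2\rangle=2/(\sqrt3\pi)$ and $\langle g'(y_i)\rangle^2=1/\pi$, so the eigenvalues of $2G$ are
$$\frac{2}{\sqrt3\pi M}(2-\sqrt3)\quad(M-1\text{ times}),\qquad \frac{2}{\sqrt3\pi M}\big(2+(M-1)\sqrt3\big)\quad(\text{once}).$$
Equation (5) is therefore (WR 17) with explicit coefficients. Their factor $2+\sqrt3$ is the value for $M=2$, and their exponents omit $\eta$.

## 6 Conclusion

For both activations, the time scaling follows from three facts. The error is monotone, it is asymptotically proportional to the rate of progress, and progress counts the relaxed directions. Gradient noise in the linear network multiplies the power law by $1/(1-\eta/2)$, and the non-linearity multiplies it by $\operatorname{Tr}G^{1/(1+\beta)}$. Neither WR nor this paper proves that a randomly initialized non-linear student always reaches the specialized phase.

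## References

- R. Berthier, F. Bach, P. Gaillard (2020). Tight nonparametric convergence rates for stochastic gradient descent under the noiseless linear model. arXiv:2006.08212.
- M. Biehl, P. Riegler, C. Wöhler (1996). Transient dynamics of on-line learning in two-layered neural networks. *J. Phys. A* 29, 4769.
- N. Bingham, C. Goldie, J. Teugels (1987). *Regular Variation*. Cambridge University Press.
- B. Bordelon, C. Pehlevan (2022). Learning curves for SGD on structured features. arXiv:2106.02713.
- G. Braun, B. Loureiro, H. Q. Minh, M. Imaizumi (2025). Fast escape, slow convergence: learning dynamics of phase retrieval under power-law data. arXiv:2511.18661.
- E. Collins-Woodfin, C. Paquette, E. Paquette, I. Seroussi (2023). Hitting the high-dimensional notes. arXiv:2308.08977.
- C. De Sa, T. D. Ahle, Y. Bulatov, C. Ré (2026). Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.
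- A. Feuer, E. Weinstein (1985). Convergence analysis of LMS filters with uncorrelated Gaussian data. *IEEE Trans. Acoust. Speech Signal Process.* 33, 222.
- K. Fukumizu, S. Amari (2000). Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13, 317.
- S. Goldt, M. Mézard, F. Krzakala, L. Zdeborová (2020). Modeling the influence of data structure on learning in neural networks. *Phys. Rev. X* 10, 041044.
- N. Halko, P.-G. Martinsson, J. Tropp (2011). Finding structure with randomness. *SIAM Review* 53, 217.
- J. Kaplan et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- E. Paquette, C. Paquette, L. Xiao, J. Pennington (2024). 4+3 phases of compute-optimal neural scaling laws. arXiv:2405.15074.
- R. Price (1958). A useful theorem for nonlinear devices having Gaussian inputs. *IRE Trans. Inf. Theory* 4, 69.
- D. Saad, S. Solla (1995). On-line learning in soft committee machines. *Phys. Rev. E* 52, 4225.
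- B. Şimşek, A. Bendjeddou, W. Gerstner, J. Brea (2023). Should under-parameterized student networks copy or average teacher weights? arXiv:2311.01644.
- S. Valeyre (2026). Critical step size of stochastic gradient descent for a linear neuron. arXiv:2611.30880.
- M. Velikanov, D. Kuznedelev, D. Yarotsky (2022). A view of mini-batch SGD via generating functions. arXiv:2206.11124.
- G. Wen, A. Bietti, N. Ghosh, T. Misiakiewicz, D. Wu (2026). On fast hyperparameter transfer across width and training horizon. arXiv:2612.01449.
- R. Worschech, B. Rosenow (2024). Analyzing neural scaling laws in two-layer networks with power-law data spectra. arXiv:2410.09005.
- Y. Yoshida, M. Okada (2019). Data-dependence of plateau phenomenon in learning with neural network. NeurIPS; arXiv:2001.03371.

## A Differential equations and counting

**Linear equations.** One step sends $u$ to $u-\eta\xi\xi^\top u/N$. By the Gaussian fourth-moment formula, it changes $m_k$ by
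$$N^{-1}\big(-2\eta\lambda_km_k+\eta^2\lambda_k\bar m\big)+2N^{-2}\eta^2\lambda_k^2m_k .$$
The update matrix is therefore $I-2\eta H/N+O(N^{-2})$. Its $\lfloor\alpha N\rfloor$-th power tends to $e^{-2\eta\alpha H}$, which gives Eq. (2).

**Non-linear equations.** For a centered Gaussian vector with covariance $S$ and a smooth $\phi$ with bounded derivatives, Price's theorem (1958) states that $d\langle\phi\rangle=\frac12\sum_{ij}\langle\partial_i\partial_j\phi\rangle\,dS_{ij}$. Taking $\phi=r^2/2$ gives
$$d\epsilon_g=\tfrac12\operatorname{Tr}(A\,dQ^{(1)})-\operatorname{Tr}(C^\top dR^{(1)}), \tag{6}$$
where
$$A_{ij}=\frac{\langle g'(x_i)g'(x_j)\rangle}M+\delta_{ij}\frac{\langle r\,g''(x_i)\rangle}{\sqrt M},\qquad C_{in}=\frac{\langle g'(x_i)g'(y_n)\rangle}M .$$
Hence Eq. (1) reads
$$\dot u_a=-\tfrac12\mu_af_a,\qquad f_a=Au_a+(A-C)b_a. \tag{7}$$
The matrices $A,C$ are smooth functions of the order parameters, and both equal $G$ at $J=B$. Since $g,g',g''$ are bounded,
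$$\|A-G\|+\|C-G\|=O(\omega),\qquad \omega=\min(1,\Delta). \tag{8}$$

**Proof of Lemma 1.** (a) The function $1-\exp(-tx^{-1-\beta})$ decreases in $x$, and its integral over $(0,\infty)$ is $\Gamma(s)t^{1-s}$. Thus
$$0\le\Gamma(s)t^{1-s}-F(t)\le1+tL^{-\beta}/\beta,$$
and the right side is $o(t^{1-s})$ in a scaling limit.

(b) This is the usual monotone density argument (Bingham et al., 1987). For fixed $q\in(1,2]$,
$$(q-1)\,t\,\epsilon(t)\ge\int_t^{qt}\epsilon\sim W(qt)-W(t)\sim c\,tP(t)\,\frac{q^{1-s}-1}{1-s}.$$
Letting $q\downarrow1$ gives $\liminf\epsilon/(cP)\ge1$. The interval $[qt,t]$ with $q\uparrow1$ gives $\limsup\epsilon/(cP)\le1$. ∎

## B Linear activation

### B.1 Solution of the dynamics

**Proof of Theorem 1.** We have $m=e^{-2\eta\alpha H}\mathbf 1$ and $H\mathbf 1=(1-\rho)\lambda$. If $\rho=1$, then $m$ is constant. Otherwise
$$\bar m=\frac{\lambda^\top m}{L}=\frac{\mathbf 1^\top He^{-2\eta\alpha H}\mathbf 1}{L(1-\rho)},$$
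which is Eq. (3). Setting $\rho=0$ in Eq. (2) gives $\epsilon_0$.

Each step multiplies $\mathbb E[u_ab_a]$, initially $-1$, by $1-\eta\lambda_a/N$. This gives $\mathbb ER^{(1)}$. Finally, $2\epsilon_g=Q^{(1)}-2R^{(1)}+T^{(1)}$ and $\mathbb ET^{(1)}=1$. ∎

### B.2 Scaling with time

**Proof of Theorem 2.** (a) The function $\phi(x)=x^{-1-\beta}\exp(-tx^{-1-\beta})$ is unimodal on $[1,L]$, so its superlevel sets are intervals. The number of integers in an interval differs from its length by at most one. Integrating over levels gives
$$\Big|\sum_k\phi(k)-\int_1^L\phi\Big|\le\max\phi\le\min\big(1,1/(et)\big).$$
Now substitute $y=tx^{-1-\beta}$ in the integral.

(b) Cauchy–Schwarz gives $H\succeq(1-\rho)\operatorname{diag}(\lambda)$, so $\tilde\lambda_k\ge(1-\rho)\lambda_L$. By Eq. (3), $\epsilon$ is nonincreasing and has the stated exponential decay.

Since $\bar m\ge0$, Eq. (2) gives $m_k\ge e^{-\mu_kt}$, and so $\epsilon\ge\epsilon_0$. Summing Eq. (2) over $k$ shows that the mean progress $c_0\sum_k(1-m_k)$ has derivative $(1-\rho)\epsilon$. Therefore
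$$(1-\rho)\,t\,\epsilon(t)\le(1-\rho)\int_0^t\epsilon=c_0\sum_k(1-m_k)\le c_0F(t)\le(1+\beta)\,tP(t). \tag{9}$$

For the lower bound, put $n=\lceil t^{1-s}\rceil\le L$. There are at least $t^{1-s}/2$ integers $k$ in $(n/2,n]$, and each has $\mu_kt\in[2^{-1-\beta},2^{1+\beta}]$. Each contributes at least a constant times $c_0/t$ to $\epsilon_0$.

(c) Variation of constants in Eq. (2) gives
$$0\le m_k-e^{-\mu_kt}=\rho\int_0^t\mu_ke^{-\mu_k(t-t')}\bar m(t')\,dt'\le\rho\,(1-e^{-\mu_kt})\,\frac1t\int_0^t\bar m .$$
The last step is Chebyshev's integral inequality, since the kernel increases in $t'$ and $\bar m$ decreases. By Eq. (9), the time average of $\bar m$ is $O(t^{-s})$. Summing over $k$ yields $(1-\rho)\int_0^t\epsilon\sim c_0F(t)$ in every scaling limit. Lemma 1 with $W=\int_0^t\epsilon$ finishes the proof. The case $\rho=0$ covers $\epsilon_0$. ∎

### B.3 Feature scaling

**Proof of Theorem 3.** In the diagonal case, the trainable coordinates satisfy $u_a(t)=e^{-\mu_at/2}u_a(0)$, which gives the first formula.

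In general, let $\mathcal S$ be the trainable subspace. The flow converges to the minimizer of the positive definite quadratic $u^\top\Sigma u/(2N)$ on $u(0)+\mathcal S$. Completing the square gives the Schur complement. The minimum also equals $|(I-\Pi)\Sigma^{1/2}u(0)|^2/(2N)$, where $\Pi$ projects orthogonally onto $\Sigma^{1/2}\mathcal S$. The lower bound follows from $\operatorname{Tr}(\Pi\Sigma)\le\lambda_1+\dots+\lambda_n$.

For the upper bound, pass to the eigenbasis. There $\mathcal S$ is distributed as the range of an $N\times n$ standard Gaussian matrix $\Omega$ independent of $u(0)$. Split $\Omega$ and $u(0)$ after row $j=\lfloor(n-1)/2\rfloor$. With $^+$ denoting the pseudoinverse, one admissible point is
$$u(0)-\Omega\,\Omega_\le^+u_\le=\big(0,\ u_>-\Omega_>\Omega_\le^+u_\le\big).$$
The inverse Wishart mean is $\mathbb E(\Omega_\le\Omega_\le^\top)^{-1}=I_j/(n-j-1)$. Each remaining coordinate therefore has mean square
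$$(1+\sigma_J^2)\Big(1+\frac j{n-j-1}\Big)\le2(1+\sigma_J^2).$$
The mean error at this point is at most $2c_0S_j$. ∎

## C Non-linear activation

### C.1 Plateau

**Proof of Theorem 4.** Put
$$\hat J_i=\frac{\Sigma^{1/2}J_i}{\sqrt{N(1+Q^{(1)}_{ii})}},\qquad \hat B_n=\frac{\Sigma^{1/2}B_n}{\sqrt{N(1+T)}},\qquad \phi=\arcsin .$$
The map $J_i\mapsto\hat J_i$ is a diffeomorphism onto the open unit ball. The Gaussian arcsine formula (Saad & Solla, 1995) states that
$$\pi M\epsilon_g=\sum_{ij}\phi(\hat J_i\cdot\hat J_j)-2\sum_{in}\phi(\hat J_i\cdot\hat B_n)+\sum_{nm}\phi(\hat B_n\cdot\hat B_m).$$
Let $c$ be the centroid of the $\hat B_n$, and write $\hat B_n=c+e_n$. Then $|c|^2=p$, $c\cdot e_n=0$, $\sum_ne_n=0$ and $|e_n|^2<1-p$. The point $\hat J_i=c$ is $J_i=J^*$, and substitution gives the stated overlaps and height.

For $\hat J_i=c+v_i$, Taylor expansion gives
$$\pi M(\epsilon_g-\epsilon_g^*)=\phi'(p)\Big|\sum_iv_i\Big|^2+\phi''(p)\Big(c\cdot\sum_iv_i\Big)^2-\phi''(p)\sum_{in}(v_i\cdot e_n)^2+O(|v|^3). \tag{10}$$
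There is no linear term, so the point is stationary.

The quadratic form has no cross term between perturbations common to all units and perturbations with zero sum. The same splitting holds for $\delta J_i=J_i-J^*$, because all units undergo the same change of variables. On common perturbations the form is positive definite, since
$$\phi'(p)-(1-p)\phi''(p)=\phi'(p)/(1+p)>0.$$

On zero-sum perturbations only the last quadratic term of Eq. (10) remains. As $e_n\perp c$, we have $v_i\cdot e_n=\sqrt{(1-p)/N}\;\delta J_i\cdot\Sigma^{1/2}e_n$ to first order. The linearized flow is thus
$$\frac{d\,\delta J_i}{d\alpha}=\frac{2\eta(1-p)\phi''(p)}{\pi M}\sum_n(\Sigma^{1/2}e_n)(\Sigma^{1/2}e_n)^\top\delta J_i .$$
The nonzero eigenvalues of the sum are those of the Gram matrix
$$(e_n^\top\Sigma e_m)_{nm}=\frac{T_2-D_2/(M-1)}{1+T}\Big(I-\frac{\mathbf 1\mathbf 1^\top}M\Big).$$
Its prefactor is positive because the teacher vectors are independent. Inserting $\phi''(p)=p(1-p^2)^{-3/2}$ gives Eq. (4). ∎

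### C.2 Asymptotic solution

**Proof of Theorem 5(a).** Put $Y_k=N^{-1}\sum_{a\in k}u_ab_a^\top$. Then
$$\sum_k\lambda_k^lY_k=R^{(l)}-T^{(l)},\qquad \sum_k\lambda_k^lX_k=Q^{(l)}-R^{(l)}-R^{(l)\top}+T^{(l)}.$$
The $\lambda_k$ are distinct, so $(X_k,Y_k)_k$ are linear coordinates for the deviations of the order parameters with $0\le l<L$. By Eq. (7),
$$\dot X_k=-\tfrac12\mu_k\big[AX_k+(A-C)Y_k^\top+\text{transpose}\big].$$
The terms $(A-G)X_k$ and $(A-C)Y_k^\top$ are of second order. The linearized equation is therefore $\dot X_k=-\frac12\mu_k(GX_k+X_kG)$. By Eq. (6), the linearized error is $\frac12\sum_k\lambda_k\operatorname{Tr}(GX_k)$. Together these give Eq. (5). ∎

**Proof of Theorem 5(b).** All constants in this part depend only on $M$ and $\kappa$.

*The error is comparable to $\Delta^2$.* Taylor's theorem gives $r=\ell+O(\Delta^2)$ in $L^2$, where
$$\ell=M^{-1/2}\sum_ig'(y_i)(x_i-y_i).$$
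Suppose that $\ell$ vanishes identically, and fix $i$. From any input, move along a line on which $y_i$ is constant and every other $y_j$ tends to infinity. Such a line exists because the teacher vectors are independent. The other terms of $\ell$ tend to zero, so the affine function $x_i-y_i$ tends to zero and hence vanishes on the line. Thus $\ell\equiv0$ forces $\Delta=0$.

The ratio $\langle\ell^2\rangle/\Delta^2$ is therefore a positive continuous function of the covariance of $(y,(x-y)/\Delta)$. These covariances lie in a compact set: the positive semidefinite $2M\times2M$ matrices whose first block has spectrum in $[1/\kappa,\kappa]$ and whose second block has trace one. The preceding argument applies to every matrix in this set. So the ratio is bounded above, and bounded below by some $\gamma>0$. It follows that $\epsilon_g\asymp\Delta^2$ for small $\Delta$. Taking $x-y$ to be a fixed vector times a scalar Gaussian independent of $y$ also shows that $G\succeq\gamma I$.

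*The error is the rate of progress.* By Eq. (1), $\dot V=\frac12\langle r\tilde r\rangle$, where $\tilde r=M^{-1/2}\sum_ig'(x_i)(x_i-y_i)$. In $L^2$ we have $r=O(\omega)$ and $\tilde r-r=O(\omega^2)$. For $\Delta\le1$ this is Taylor's theorem. For $\Delta>1$ it holds because $g$, $g'$ and $xg'(x)$ are bounded and $\langle y_i^2\rangle\le\kappa$. Hence, at all times,
$$\dot V=\epsilon_g+O(\omega^3). \tag{11}$$

*Convergence.* Choose $\Delta_0\le1$ such that $\dot V\asymp\epsilon_g\asymp\Delta^2$ whenever $\Delta\le\Delta_0$. Choose $\delta<\Delta_0$ so small that every error with $\Delta\le\delta$ is below every error with $\Delta=\Delta_0$. The flow decreases $\epsilon_g$, so $\Delta<\Delta_0$ after $t_0$. Thus
$$\dot V\asymp\epsilon_g\asymp\Delta^2=\omega^2\qquad(t\ge t_0). \tag{12}$$
By Eqs. (6) and (7),
$$2\dot V=\frac1N\sum_a\lambda_au_a\cdot f_a,\qquad -2\dot\epsilon_g=\frac1N\sum_a\lambda_a\mu_a|f_a|^2.$$
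Cauchy–Schwarz gives $-\dot\epsilon_g\ge2L^{-1-\beta}\dot V^2/\Delta^2\ge c_1L^{-1-\beta}\epsilon_g$. ∎

**Proof of Theorem 5(c).** We compare $u_a$ with $u_a^0=e^{-\mu_atG/2}u_a(0)$. Let $V^0$ be the progress of $u^0$, and put
$$z_a^2=|u_a(0)|^2+|b_a|^2,\qquad Z=\frac{\lambda_+}N\sum_az_a^2(1-e^{-\mu_at}),\qquad \bar\omega=\frac1t\int_0^t\omega .$$

*Counting.* Almost surely, the running averages of $u_a(0)u_a(0)^\top$ and $z_a^2$ converge to their means. Fix such a realization. If a sequence $\zeta_a$ has running averages tending to $\zeta$, summation by parts gives, for every $\varepsilon>0$,
$$\Big|\sum_aw_a(\zeta_a-\zeta)\Big|\le\varepsilon\sum_aw_a+K_\varepsilon$$
simultaneously for all $N$ and all weights $1\ge w_1\ge\dots\ge w_N\ge0$. In particular, the weights may depend on the teacher.

Apply this with $w_a=1-e^{-\mu_at}$, and with $w_a=1-e^{-\gamma_j\mu_at}$ for each eigenvalue $\gamma_j$ of $G$. These eigenvalues are bounded above and below, so Lemma 1(a) gives
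$$Z=O(t^{1-s}),\qquad V^0\sim c_0\sum_jF(\gamma_jt)\sim\operatorname{Tr}(G^{1-s})\int_0^tP. \tag{13}$$

*Comparison.* By Eqs. (7) and (8), the difference $v_a=u_a-u_a^0$ satisfies $|\dot v_a|\le K\mu_a(|v_a|+\omega z_a)$ for a constant $K$. Grönwall's inequality gives $|v_a|\le K\mu_at\,e^{K\mu_at}\,\bar\omega z_a$. Fix $h\ge1$. Coordinates with $\mu_at\le h$ then obey
$$\big||u_a^0|^2-|u_a|^2\big|\le K_h\,\bar\omega\,z_a^2(1-e^{-\mu_at}).$$
For the other coordinates we use only $|u_a|^2\le\mu_at|u_a|^2/h$ and $|u_a^0|^2\le2e^{-\gamma h}z_a^2(1-e^{-\mu_at})$. Summing over $a$ gives
$$-K_h\bar\omega Z-\frac{t\Delta^2}{2h}\ \le\ V-V^0\ \le\ K_h\bar\omega Z+e^{-\gamma h}Z. \tag{14}$$

*Conclusion.* Since $\bar\omega\le1$, Eq. (13) and the right inequality with $h=1$ bound $V$ from above by a constant times $t^{1-s}$. Before $t_0=O(t^{1-s})$, the quantities $\dot V$, $\epsilon_g$ and $\omega$ are bounded. After $t_0$, Eq. (12) applies. Therefore
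$$\int_0^t(\epsilon_g+\omega^2)=O(t^{1-s}).$$
Monotonicity of $\epsilon_g$ now gives $t\Delta^2=O(t^{1-s})$, and Cauchy–Schwarz gives $\bar\omega\to0$. Inserting both into Eq. (14), taking the scaling limit, and then letting $h\to\infty$ yields $V\sim V^0$.

The same reasoning applies at time $qt$ for each fixed $q\in[1/2,2]$. Moreover, $\Delta^2=O(\epsilon_g(t/2))\to0$ uniformly on $[t/2,2t]$. By Eqs. (11) and (12), $\dot V=(1+o(1))\epsilon_g$ on that interval. Lemma 1(b), with $W=V$ and Eq. (13), gives $\epsilon_g\sim\operatorname{Tr}(G^{1-s})P$. ∎
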